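\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\bbr{{\mathbb R}}
\def\bbc{{\mathbb C}}
\def\calm{{\mathcal M}}
\def\cald{{\mathcal D}}
\def\calt{{\mathcal T}}
\def\frg{{\mathfrak g}}
\def\ep{\epsilon}
\def\re{\mathop{\rm Re}}
\def\im{\mathop{\rm Im}}
\def\remk{\noindent{\bf Remark.~~}}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exam}[dfn]{Example}
\theoremstyle{plain}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{coro}[dfn]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Conflations with Drift, and a Converse to the Scalar Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real quantity drifts according to $X_{t+1}=aX_t+W_t$, $a\ne0$, and is
measured as $Y_t=X_t+V_t$, where $\{V_t\}$ and $\{W_t\}$ are independent
i.i.d.\ sequences. Its conditional distribution given the measurements is
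obtained by alternating conflation with drift. This article determines when that
distribution can be carried, for all time, by a bounded number of continuous
functions of the data. It is assumed that $V$ has a positive $C^1$ density with
bounded derivative, that $W$ has no atoms, and that the characteristic function
of $W$ vanishes on no interval. Such a reduction is then possible, for some
initial distribution, in exactly two cases. Either $V$ and $W$ are both normal,
or $0<a\le1$, $V$ is a multiple of the logarithm of a gamma variable, and $W$
has an explicit matching law (log-beta when $a=1$). In every other such model
the number of functions required tends to infinity.
\end{abstract}

\section{Introduction}

Hill \cite{H} proposed that independent measurements of one quantity be combined
by {\it conflation}, which for densities means multiplying and renormalizing.
Among its attractions is that many classical families, such as the normal, gamma
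and beta, are closed under this operation \cite[Theorems~6.1 and~7.1]{H}. When
the inputs belong to such a family, a few parameters record the outcome of any
number of experiments exactly.

Now suppose that the experiments are made at different times, and that the
quantity moves in between. The simplest model for this is
\begin{equation}\label{model}
Y_t=X_t+V_t,\qquad X_{t+1}=aX_t+W_t,\qquad t=1,2,\dots,
\end{equation}
with measurement errors $V_t$ and increments $W_t$. The current distribution must
then be rescaled and convolved with the law of the increment before it is
conflated with the next report. If both kinds of noise are normal, the normal
family survives all of these steps, and the resulting recursion is the Kalman
filter \cite{K}. For other noise one usually settles for approximations (see
\cite{CCGR} for a recent example). The question studied here is for which
distributions of $V$ and $W$ an exact record of bounded size exists.

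This is a case of the problem of {\it finite-dimensional filters}, which in
discrete time goes back at least to Bather \cite{B}. Sawitzki \cite{Sa} and
Ferrante and Runggaldier \cite{FR} showed, under smoothness hypotheses, that the
observation densities must form an exponential family. Many error laws pass that
test, and it places no condition on $W$. In the other direction, Smith and Miller
\cite{SM} used an exact filter with gamma posteriors and beta multipliers, which
has the form \eqref{model} after taking logarithms, and Runggaldier and
Spizzichino \cite{RS} gave sufficient conditions in terms of Laplace transforms.
In continuous time, with Brownian noise and nonlinear coefficients, the Lie algebra
method of Brockett and Clark \cite{BC} has led to non-existence and classification
theorems \cite{HMS,Y}. No classification of the noise distributions in
\eqref{model} appears to have been given.

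Theorem~\ref{main} below gives one, for every $a\ne0$. The error $V$ is assumed to
have a positive $C^1$ density with bounded derivative, and the increment $W$ to
have no atoms and a characteristic function that vanishes on no interval. No
moments are assumed, and the initial distribution is arbitrary. The record may be
any continuous function of the data; it need not be recursive, differentiable or
homogeneous in time. Exactly two kinds of model then admit a record of bounded
dimension: the normal models, and a family of gamma models that exists only for
$0<a\le1$ and reduces to that of Smith and Miller at $a=1$. That these two work is a
short calculation, for which no novelty is claimed. The content of the theorem is
that there are no others.

The proof starts from the observation that the dimension of the set of possible
conditional distributions cannot decrease with time. Once it stops increasing,
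certain linear operators must be tangent to that set (Sections~3 and~4). As in
\cite{BC}, their commutators are then tangent as well. Sections~5 and~6 show that,
except in the two cases above, the commutators produce infinitely many independent
tangent directions.

\section{Basic Definitions and the Classification Theorem}

In what follows, $\calm$ is the Banach space of finite signed Borel measures on
$\bbr$ with the total variation norm. For a measure $\eta$ and a function $f$,
$f\eta$ is the measure with density $f$ relative to $\eta$, and
$\hat\eta(s)=\int e^{sx}d\eta(x)$ is the {\it transform} of $\eta$. A function is
identified with the operator of multiplication by it, $\tau_h$ is translation to
the right by $h$, and $[E,E']=EE'-E'E$. The gamma$(c,\theta)$ distribution has
density proportional to $z^{c-1}e^{-\theta z}$, $z>0$.

An {\it exponential polynomial} is a finite linear combination of functions
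$x^ke^{\mu x}$, $\mu\in\bbc$, and the $\mu$ that occur are its {\it exponents}.
Recall that a finite-dimensional space of continuous complex functions on $\bbr$
that is closed under translation has a basis $\{x^ke^{\mu x}:0\le k<k_\mu\}$. The
same holds for a finite-dimensional space of analytic functions on an interval that
is closed under differentiation.

\begin{dfn}\label{regular}
A {\it regular model} consists of a real number $a\ne0$ and the distributions of
two random variables $V$ and $W$ such that
\begin{itemize}
\item[\rm(i)] $-V$ has a strictly positive, continuously differentiable density
$g$, and $g'$ is bounded; and
\item[\rm(ii)] $W$ has no atoms, and its characteristic function does not vanish
identically on any open interval.
\end{itemize}
\end{dfn}

The second half of (ii) holds, for instance, if $W$ is infinitely divisible, or if
$Ee^{sW}<\infty$ for some real $s\ne0$. From now on the model is regular, and
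$$p=\log g,\qquad g_y(x)=g(x-y),\qquad w(s)=Ee^{sW},\qquad\kappa=\log w.$$
The function $g$ is bounded, since it is integrable and $g'$ is bounded.

Let $K:\calm\to\calm$ be the linear operator that takes the law of $X$ to the law
of $aX+W$, with $W$ independent of $X$. Every $K\eta$ is nonatomic. Also
{\it $K$ is injective}, since by (ii), $K\eta=0$ forces the Fourier transform of
$\eta$ to vanish on a dense set.

A measurement with outcome $y$ is reported as the distribution $G_y$ of $y-V$,
which has density $g_y$. Its conflation with any distribution $P$ is
$\&(P,G_y)=g_yP/\int g_y\,dP$. (By bounded convergence this agrees with the dyadic
definition in \cite{H}.) If the variables $X_1,V_1,W_1,V_2,\dots$ in \eqref{model}
are independent and $X_1$ has law $P$, then the conditional law
$Q_t=Q_t(y_1,\dots,y_t)$ of $X_t$ given the first $t$ measurements is
\begin{equation}\label{filter}
Q_1=\&(P,G_{y_1}),\qquad Q_{t+1}=\&(KQ_t,G_{y_{t+1}}).
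\end{equation}

\begin{dfn}
The {\it dimension} $d_t$ of \eqref{filter} at time $t$ is the least $m$ for which
there is a continuous map $T:\bbr^t\to\bbr^m$ such that $T(y)=T(y')$ implies
$Q_t(y)=Q_t(y')$. The filter is {\it finite-dimensional} if $\sup_td_t<\infty$.
\end{dfn}

\remk Clearly $d_t\le t$. Some condition such as continuity is necessary, because
there are Borel bijections from $\bbr^t$ to $\bbr$.

\begin{exam}\label{exnormal}
Call the model {\it normal} if $V$ and $W$ are normal. If $P$ is normal too, then
so is $Q_t$, and its variance does not depend on the data. Hence $d_t\le1$.
\end{exam}

\begin{exam}\label{exgamma}
Call the model a {\it gamma model} if $0<a\le1$ and there are $\lambda\ne0$ and
$\alpha,\beta,\gamma,c>0$ such that $e^{-\lambda V}$ is gamma$(\alpha,\beta)$ and
\begin{equation}\label{gammaW}
Ee^{s\lambda W}=\gamma^s\,
\frac{\Gamma(c+s)\,\Gamma(c+\alpha)}{\Gamma(c)\,\Gamma(c+\alpha+as)}\,,\qquad s\ge0.
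\end{equation}
For $a=1$ this says that $e^{\lambda W}/\gamma$ is beta with parameters $c$ and
$\alpha$. To see that $W$ also exists for $a<1$, let $Z$ be gamma$(c+\alpha,1)$.
Since $\log Z$ is self-decomposable \cite{SS}, there is an independent $Z'>0$ such
that $Z^aZ'$ has the law of $Z$. Multiplying the beta variable by an independent
copy of $Z'$ gives \eqref{gammaW}. These models are regular, since the gamma
function has no zeros.

If $e^{\lambda X}$ is gamma$(c,\theta)$ before a measurement $y$, then it is
gamma$(c+\alpha,\theta+\beta e^{-\lambda y})$ after conflation with $G_y$. By
\eqref{gammaW}, after $K$ is applied it is gamma$(c,\theta')$, where
$$\theta'=\gamma^{-1}(\theta+\beta e^{-\lambda y})^a.$$
So $d_t\le1$ for such an initial distribution.
\end{exam}

The following is the main result.

\begin{thm}\label{main}
For a regular model, the following are equivalent:
\begin{itemize}
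\item[\rm(i)] the filter is finite-dimensional for some initial distribution;
\item[\rm(ii)] the model is a normal model or a gamma model.
\end{itemize}
If {\rm(ii)} fails, then $d_t\to\infty$ for every initial distribution.
\end{thm}

The two examples show that (ii) implies (i). The rest is proved in
Sections~3--6, throughout which the initial distribution $P$ is fixed.

\section{Dimension of Repeated Conflations}

It is easier to work without normalizing. For $c>0$ and $y\in\bbr^t$ put
$$F_t(c,y)=c\,Kg_{y_t}Kg_{y_{t-1}}\cdots Kg_{y_1}P.$$
This is a positive multiple of $KQ_t(y)$. Since $g$ and $g'$ are bounded and
continuous, $F_t$ is a $C^1$ map into $\calm$. Let $r_t$ be the largest rank of its
derivative.

\begin{lem}\label{rank}
$1\le r_t\le r_{t+1}$ and $r_t\le d_t+1$ for all $t\ge1$.
\end{lem}

\begin{proof}
The derivative in $c$ is nonzero, so $r_t\ge1$. Since
$F_{t+1}=Kg_{y_{t+1}}F_t$ and $Kg_{y_{t+1}}$ is injective, $r_{t+1}\ge r_t$.

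Let $T$ be a map attaining $d_t$. Then $F_t$ is determined by the continuous map
$(\|F_t\|,T)$ into $\bbr^{d_t+1}$. Near a point of largest rank, $F_t$ is injective
on an open piece of some $r_t$-dimensional affine subspace. So $(\|F_t\|,T)$ is
injective there, and invariance of domain gives $r_t\le d_t+1$.
\end{proof}

\begin{dfn}
A {\it sheet} of dimension $r$ is a $C^1$ map $\nu$ from an open set
$U\subset\bbr^r$ into $\calm$, whose values are nonzero, positive and nonatomic, and
whose partial derivatives $\partial_1\nu(u),\dots,\partial_r\nu(u)$ are linearly
independent for each $u$. Let $\calt_u$ be their complex span. A linear operator
$E$ is {\it tangent} to $\nu$ if $E\nu(u)\in\calt_u$ for all $u\in U$.
\end{dfn}

A {\it maximal sheet at time $t$} is a sheet obtained by restricting $F_t$ to an
open piece of an $r_t$-dimensional affine subspace. Such sheets exist by the
definition of $r_t$.

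Let $L$ be the real span of the constant $1$ and all translates of $p'$, and let
$L_\bbc$ be the complex span. The first conclusion of the next theorem is a version
of the exponential family condition of \cite{Sa,FR}. The use of rank and invariance
of domain for this purpose follows the treatment of independent samples in
\cite{BNP}.

\begin{thm}\label{stall}
If $r_{t+1}=r_t$ for some $t\ge1$, then
\begin{itemize}
\item[\rm(i)] $L$ is finite-dimensional, and $p$ is an exponential polynomial; and
\item[\rm(ii)] every $\ell\in L$ is tangent to every maximal sheet at time $t$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\nu$ be a maximal sheet at time $t$, and let $r=r_t$. The space $\calt_u$
contains all partial derivatives of $F_t$ at the corresponding point. In particular
it contains $\nu(u)$, by differentiation in $c$.

For each $y\in\bbr$, the span of the partial derivatives of $F_{t+1}$ at $(u,y)$
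contains the $r$-dimensional space $Kg_y\calt_u$, and also $Kg'_y\nu(u)$. Its
dimension is at most $r$, so $Kg'_y\nu(u)\in Kg_y\calt_u$. Cancelling $Kg_y$ gives
$p'(\cdot-y)\nu(u)\in\calt_u$, which proves (ii).

For (i), let $f=p'$, and let $\Sigma$ be the support of some $\nu(u)$. By (ii) and
continuity, the kernel $f(x-y)$ has rank at most $r$ on $\Sigma\times\bbr$. Let
$f_\ep$ be the convolution of $f$ with a smooth compactly supported approximate
identity. Then the functions $y\mapsto f_\ep(x-y)$, $x\in\Sigma$, span a space of
dimension at most $r$.

Since $\nu(u)$ is nonatomic, $\Sigma$ has no isolated points. Taking difference
quotients along $\Sigma$ shows, by induction on $k$, that the same space contains
$y\mapsto f_\ep^{(k)}(x-y)$ for all $k$ and all $x\in\Sigma$. Thus $f_\ep$ solves a
homogeneous linear differential equation with constant coefficients of order at most
$r$, so any $r+1$ of its translates are dependent. Letting $\ep\to0$ gives the same
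for $f$, and (i) follows.
\end{proof}

\begin{coro}\label{nocompress}
If $\log g$ is not an exponential polynomial, then $d_t\ge t-1$ for all $t$.
\end{coro}

\begin{proof}
By Theorem~\ref{stall} the sequence $r_t$ is strictly increasing, so $r_t\ge t$.
Now apply Lemma~\ref{rank}.
\end{proof}

\section{Tangent Operators}

By Lemma~\ref{rank}, either $d_t\to\infty$ or $\{r_t\}$ is bounded. So to prove
Theorem~\ref{main} it suffices to show that in the second case the model is normal
or gamma. {\it From here to the end of Section~6, $\{r_t\}$ is assumed to be
bounded.} In particular $L$ is finite-dimensional.

If $E$ is tangent to a sheet $\nu$, then $E\nu=\xi\nu$ for a unique vector field
$\xi=\sum\xi_i(u)\partial_i$ on $U$. Locally the $\xi_i$ are found by testing this
equation against $r$ suitable linear functionals and using Cramer's rule. Thus they
are continuous, or smooth, whenever $E\nu$ and the $\partial_i\nu$ are.

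\begin{lem}\label{flow}
Suppose every $\ell\in L$ is tangent to a sheet $\nu$, and let $U'$ be a
neighborhood of $u_0\in U$. If $u$ is close enough to $u_0$ and $\ell\in L$ is close
enough to $0$, then $e^\ell\nu(u)=\nu(u')$ for some $u'\in U'$. In particular
$\int e^\ell d\nu(u)<\infty$.
\end{lem}

\begin{proof}
The vector field of $\ell$ is real, continuous in $u$, and linear in $\ell$. By
Peano's theorem, for small $\ell$ it has an integral curve $u(\theta)$,
$0\le\theta\le1$, that starts at $u$ and stays in $U'$. Along this curve
$\frac d{d\theta}\nu=\ell\nu$. So the restriction of
$e^{-\theta\ell}\nu(u(\theta))$ to any bounded interval does not depend on $\theta$.
\end{proof}

The operators used below are built from multiplications, translations and
derivatives. They act on measures, on densities, or on transforms, and tangency is
defined in the same way in each case. All of them preserve smooth dependence on $u$
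and commute with differentiation in $u$. For such operators the following holds.

\begin{lem}\label{bracket}
If $E$ and $E'$ are tangent to a smooth sheet, then so is $[E,E']$.
\end{lem}

\begin{proof}
Write $E\nu=\xi\nu$ and $E'\nu=\xi'\nu$. Then
$EE'\nu=\xi'E\nu=\xi'\xi\nu$, so $[E,E']\nu=[\xi',\xi]\nu$, and $[\xi',\xi]$ is a
vector field.
\end{proof}

The next theorem supplies a smooth sheet. It also allows the likelihood $g=e^p$ to be
replaced by $e^q$ for other $q\in p+L$, even if no measurement has that likelihood.

\begin{thm}\label{sheet}
There is a real-analytic sheet $\nu$, of some dimension $r$, with the following
properties.
\begin{itemize}
\item[\rm(i)] Every $\ell\in L$ is tangent to each of the sheets
$\nu_j=(Kg)^j\nu$, $j\ge0$.
\item[\rm(ii)] Let $q\in p+L$ and $B=Ke^q$. If
$\int|\ell|e^q\,d(B^j\nu(u))<\infty$ for all $\ell\in L$, $j\ge0$ and $u\in U$,
then each $B^j\nu$ is a sheet to which every $\ell\in L$ is tangent.
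\item[\rm(iii)] The transforms of these sheets are jointly analytic in $(u,s)$, and
may be differentiated under the integral sign, in the interior of the region where
they converge absolutely.
\end{itemize}
\end{thm}

\begin{proof}
Choose $t$ with $r_t$ as large as possible, a maximal sheet $\nu^*$ at time $t$, and
a point $u_0$ in its domain. For each $j$, $(Kg)^j\nu^*$ is a maximal sheet at time
$t+j$, so Theorem~\ref{stall} and Lemma~\ref{flow} apply to it. For
$(\ell_1,\dots,\ell_n)\in L^n$ put
$$\Pi_n(\ell_1,\dots,\ell_n)=Kge^{\ell_n}\cdots Kge^{\ell_1}\nu^*(u_0).$$
By $n$ applications of Lemma~\ref{flow}, $\Pi_n$ maps a neighborhood of $0$ into the
image of $(Kg)^n\nu^*$.

The measure $\Pi_n(\ell_1,\dots,\ell_n)$ is the last marginal of the product of
$\exp\sum_i\ell_i(x_i)$ with a fixed positive measure on $\bbr^{n+1}$. Hence the set
on which it is finite is convex. On the interior $\cald_n$ of that set, which
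contains $0$, $\Pi_n$ is real-analytic and may be differentiated under the integral
sign.

The rank of $\Pi_n$ near $0$ is at most $r_t$. Otherwise some continuous linear map
from $\calm$ to $\bbr^{r_t+1}$ would take the image of $(Kg)^n\nu^*$ to a set with
interior, whereas a $C^1$ image of an open subset of $\bbr^{r_t}$ is a null set in
$\bbr^{r_t+1}$. By analyticity, the rank is at most $r_t$ on all of $\cald_n$.

Let $r$ be the largest rank attained by any $\Pi_n$ on $\cald_n$. Fix such an $n$,
and let $\nu$ be the restriction of $\Pi_n$ to an $r$-dimensional affine piece
$U\subset\cald_n$ on which it is a sheet. Since $g$ is bounded, $\Pi_{n+j}$ is finite
on $\cald_n\times\{0\}$. Since also $0\in\cald_{n+j}$, convexity gives
$\cald_n\times\{0\}\subset\cald_{n+j}$. In particular the hypothesis of (ii) holds
for $q=p$, so (i) is a case of (ii).

For (ii), note that each $B^j\nu(u)$ is finite (take $\ell=1$). It is again a
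marginal of an exponential family with parameter $u$. So $B^j\nu$ is analytic, with
partial derivatives $B^j\partial_i\nu$, and these are independent because $B$ is
injective. The same representation gives (iii).

Now fix $u$, $j$ and $\ell$, and put
$$b_\theta=\bigl(u,\theta(q-p),\dots,\theta(q-p)\bigr)\in L^{n+j+1}.$$
Since $b_0\in\cald_{n+j+1}$ and $\Pi_{n+j+1}(b_1)$ is finite,
$b_\theta\in\cald_{n+j+1}$ for $0\le\theta<1$. At $b_\theta$, differentiate
$\Pi_{n+j+1}$ in the $r$ directions of $U$, and in the direction $\ell$ in the last
coordinate. These $r+1$ derivatives are linearly dependent. As $\theta\to1$ they
converge to
$$B^{j+1}\partial_1\nu(u),\ \dots,\ B^{j+1}\partial_r\nu(u),\ B\ell B^j\nu(u).$$
This follows by dominated convergence, since each integrand is bounded by the sum of
its absolute values at $\theta=0$ and $\theta=1$. So the limits are dependent. The
first $r$ of them are independent, and hence the last lies in their span. Cancelling
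$B$ completes the proof.
\end{proof}

The sheets $\nu_j$ and the number $r$ are now fixed. By Lemma~\ref{bracket}, it is a
contradiction to find repeated commutators of tangent operators that take a point of
one of these sheets to $r+1$ independent vectors. There are two cases, according to
whether or not $L$ contains the function $x$.

\section{The Normal Case}

Two classical facts will be used (see \cite[Chapter~7]{L}). If a moment generating
function is finite near $0$ and extends to an entire function, then it is finite
everywhere and equals that extension. And by Marcinkiewicz's theorem, if it is the
exponential of a polynomial, then that polynomial has degree at most $2$.

\begin{thm}\label{normal}
If $x\in L$, then the model is normal.
\end{thm}

\begin{proof}
{\bf Step 1.} {\it $\kappa$ is an exponential polynomial with real exponents.}
By Lemma~\ref{flow}, after shrinking $U$, the transforms of $\nu_0,\nu_1,\nu_2$ are
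finite for $s$ in a fixed interval about $0$. Let $\pi_j=g\nu_j$. For $j=1,2$,
$$\hat\nu_j(s)=w(s)\hat\pi_{j-1}(as),\qquad
\hat\nu_j'(s)=\kappa'(s)\hat\nu_j(s)+a\,w(s)\hat\pi'_{j-1}(as).$$
Multiplication by $x$ acts on transforms as $d/ds$, and it is tangent both to $\nu_j$
and to $\pi_{j-1}$. So the second identity shows that multiplication by $\kappa'(s)$
is tangent to $\hat\nu_j$. Taking commutators with $d/ds$, the same holds for
$\kappa'',\kappa''',\dots$. These functions therefore span a finite-dimensional
space. Thus $\kappa$ is an exponential polynomial, and $w=e^\kappa$ on all of $\bbc$.

For each $N$ there is a constant $C_N$ such that $H=C_N-\re\kappa$ is a positive
harmonic function in the strip $|\re s|<N$, because $|w(s)|\le w(\re s)$. The
gradient estimate for positive harmonic functions gives
$|\kappa'(iy)|\le 2H(iy)/N$ for real $y$. By Gronwall's inequality,
$\kappa'(iy)=O(e^{2|y|/N})$. Since $N$ is arbitrary, all exponents of $\kappa$ are
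real.

\smallskip
{\bf Step 2.} {\it $W$ is normal.}
Suppose $\kappa$ has an exponent $h\ne0$. Then $e^{hs}$ is a linear combination of
derivatives of $\kappa$, so $\tau_h$ is tangent to $\nu_1$ and to $\nu_2$.

Taking $k$ commutators with $p'$ shows that $(p'-\tau_hp')^k\tau_h$ is tangent to
$\nu_1$ for every $k$. The powers of a nonconstant analytic function are linearly
independent modulo any nonzero nonatomic measure. Hence $p'-\tau_hp'$ is constant,
that is, $g(x)/g(x-h)=Ce^{bx}$. Here $b\ne0$, since $g$ is integrable.

It follows that $g\tau_hg^{-1}=Ce^{bx}\tau_h$ is tangent to $\pi_1=g\nu_1$. Since
$\nu_2=K\pi_1$ and $\tau_hK=K\tau_{h/a}$, the operator $\tau_{h/a}$ is tangent to
$\pi_1$ as well. But
$$[\tau_{h/a},e^{bx}\tau_z]=(e^{-bh/a}-1)\,e^{bx}\tau_{z+h/a},$$
so $e^{bx}\tau_{h+kh/a}$ is tangent to $\pi_1$ for all $k\ge0$. This is a
contradiction, because distinct translates of a nonzero finite measure are linearly
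independent. Thus $\kappa$ is a polynomial, and $W$ is $N(m,\sigma^2)$ for some $m$
and some $\sigma>0$.

\smallskip
{\bf Step 3.} {\it $V$ is normal.}
The density of $\nu_1=K\pi_0$ is now an entire function. Suppose $e^{\mu x}\in L_\bbc$
with $\mu\ne0$. Completing the square gives
$$K(e^{\mu x}\pi_0)=C\,E\nu_1,\qquad\hbox{where }\
(Ef)(x)=e^{\mu x/a}f(x+\sigma^2\mu/a)$$
and $C\ne0$. So $E$ is tangent to $\nu_1$. Since $L$ is real,
$e^{\bar\mu x}$ is also tangent, and
$$[E,e^{\bar\mu x}]=\bigl(e^{\sigma^2|\mu|^2/a}-1\bigr)e^{\bar\mu x}E.$$
Hence $e^{k\bar\mu x}E$ is tangent for all $k\ge0$, a contradiction. Therefore $p$ is
a polynomial, and its degree is even and positive because $e^p$ is integrable.

Suppose the degree is at least $4$, so that $x^2,x^3\in L$. With $D=d/dx$,
$$K(x^2\pi_0)=a^{-2}E'\nu_1,\qquad\hbox{where }\ E'=(x-m+\sigma^2D)^2,$$
so $E'$ is tangent to $\nu_1$. If a polynomial $f$ of degree $k\ge3$ is tangent, then
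so is $[[E',f],f]=2\sigma^4(f')^2$, which has degree $2k-2>k$. Starting from $x^3$
gives tangent polynomials of unbounded degree, again a contradiction. So $p$ is
quadratic.
\end{proof}

\section{The Gamma Case}

In this section $x\notin L$. Then the only polynomials in $L$ are the constants.
Differentiation is invertible on the span of the remaining basis functions of
$L_\bbc$, so
$$p(x)=\alpha x+\ell_0(x)\qquad\hbox{for some }\alpha\in\bbr,\ \ell_0\in L.$$
Changing the signs of $X$, $V$ and $W$ if necessary, assume $\alpha\ge0$. Let
$\Lambda$ be the set of $\mu\ne0$ with $e^{\mu x}\in L_\bbc$, and put
$$\Omega=\begin{cases}
\{s:\re s>0\}&\hbox{if $a>0$ and $\re\mu\ge0$ for all $\mu\in\Lambda$,}\\
\bbc&\hbox{otherwise.}\end{cases}$$

\begin{lem}\label{moments}
The set $\Lambda$ contains a positive real number, and $\alpha\in\Omega$. The
transforms $w$ and $\hat\nu(u)$, $u\in U$, converge absolutely on $\Omega$.
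\end{lem}

\begin{proof}
If $\mu$ is not real, then $e^{-\mu x}$ is positive at $x=0$ and negative at
$x=\pi/\im\mu$. So some probability measure on these two points integrates it to
zero. Convolving enough such measures gives a finitely supported probability measure
$\eta$ for which $\eta*p$ is $\alpha x$, plus a constant, plus terms with real
exponents from $\Lambda$. By Jensen's inequality $e^{\eta*p}\le\eta*g$, which is
integrable. Since $\alpha\ge0$, integrability at $+\infty$ requires a positive
exponent. If $\alpha=0$, integrability at $-\infty$ requires a negative one too, and
then $\Omega=\bbc$. Thus $\alpha\in\Omega$.

Apply Lemma~\ref{flow} to small positive and negative multiples of the real and
imaginary parts of $e^{\mu x}$. It shows that for each $\mu\in\Lambda$, $j$ and $u$
there is an $\ep>0$ with
$$\int\exp(\ep e^{x\re\mu})\,d\nu_j(u)<\infty.$$
So $\hat\nu_j$ is finite for all $s>0$, and for all $s<0$ if some $\re\mu<0$.

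It remains to treat $s<0$ when $a<0$ and all $\re\mu\ge0$. Take a positive
$\mu\in\Lambda$. The last display for $\nu_{j+1}=Kg\nu_j$ shows that $g\nu_j$
integrates $\exp(\ep'e^{a\mu x})$ for some $\ep'>0$. Since $|p|$ grows at most
polynomially at $-\infty$, $\hat\nu_j$ is again finite for all $s<0$. Finally, $w$ is
finite wherever $\hat\nu_1$ is.
\end{proof}

Multiplying $X$, $V$ and $W$ by a positive constant, assume that $1\in\Lambda$. By
Lemma~\ref{moments}, Theorem~\ref{sheet}(ii) applies with $q(x)=\alpha x$. Put
$\varphi(s)=as+\alpha$, with iterates $\varphi^i$, and let $M_n$ be the transform of
$B^n\nu(u)$. On $\Omega$,
\begin{equation}\label{rec}
M_n=w_i\cdot(M_{n-i}\circ\varphi^i),\qquad\hbox{where }\
w_i=\prod_{l=0}^{i-1}w\circ\varphi^l.
\end{equation}

Write $\partial=d/ds$, $(S^\mu f)(s)=f(s+\mu)$ and $S=S^1$. Multiplication by
$\ell\in L_\bbc$ acts on transforms as $\ell(\partial)$, which means $\partial^kS^\mu$
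when $\ell=x^ke^{\mu x}$. This operator is tangent to $M_{n-i}$. So by \eqref{rec},
\begin{equation}\label{gens}
w_i\,\ell(a^{-i}\partial)\,w_i^{-1}
\end{equation}
is tangent to $M_n$ for all $n\ge i$. Let $\frg$ be the Lie algebra of operators on
meromorphic functions on $\Omega$ generated by \eqref{gens}, for all $i\ge0$ and
$\ell\in L_\bbc$. Fix $u$. By Lemma~\ref{bracket},
\begin{equation}\label{star}
\begin{gathered}
\hbox{for all $E_0,\dots,E_r\in\frg$, the functions $E_0M_n,\dots,E_rM_n$}\\
\hbox{are linearly dependent for all large $n$.}
\end{gathered}
\end{equation}
The next three lemmas draw the consequences of \eqref{star} for positive $a$. Note that
on the real points of $\Omega$, $\log M_n$ is convex and $\kappa$ is strictly convex.

\begin{lem}\label{stationary}
If $0<a<1$, then $\Omega\ne\bbc$ and the model is a gamma model.
\end{lem}

\begin{proof}
The fixed point $s_*=\alpha/(1-a)$ of $\varphi$ lies in $\Omega$. By \eqref{rec},
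$M_n/M_n(s_*)$ converges locally uniformly on $\Omega$ to
$$M=\prod_{l=0}^\infty\frac{w\circ\varphi^l}{w(s_*)}\,.$$
This function is positive and strictly log-convex at real points, and
$M=w\cdot(M\circ\varphi)/w(s_*)$. Passing to the limit in \eqref{star} shows that the
space $\frg M$ has dimension at most $r$.

For $\ell\in L_\bbc$ put $R_\ell=(\ell(\partial)M)/M$. The operator \eqref{gens} takes
$M$ to $(R_\ell\circ\varphi^i)M$. So there are constants $c_i$, not all zero, with
$\sum_{i=0}^rc_iR_\ell(s_*+a^iv)=0$ for $v$ near $0$. The $k$th Taylor coefficient of
$R_\ell$ at $s_*$ therefore vanishes unless $a^k$ is a root of $\sum c_iz^i$. Hence
{\it every $R_\ell$ is a polynomial}.

Let $\mu\in\Lambda$ be positive, and let $R(s)=M(s+\mu)/M(s)$. This polynomial is
strictly increasing, so its degree $k$ is at least $1$. The Lie algebra $M^{-1}\frg M$
contains $RS^\mu$ and $(R\circ\varphi)S^{\mu/a}$. If $\tilde R$ is a polynomial of
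degree $\tilde k$, then
$$[RS^\mu,\tilde RS^{z\mu}]
=\bigl(R(s)\tilde R(s+\mu)-\tilde R(s)R(s+z\mu)\bigr)S^{(z+1)\mu},$$
and the polynomial on the right has degree exactly $k+\tilde k-1$ provided that
$zk\ne\tilde k$. Start with $(R\circ\varphi)S^{\mu/a}$ and take commutators with
$RS^\mu$ repeatedly. After $j$ steps $z=1/a+j$ and $\tilde k=k+j(k-1)$, so
$zk-\tilde k=k(1/a-1)+j>0$, and the proviso always holds. Applied to the constant
function $1$, these operators give polynomials of degrees $k+j(k-1)$, $j\ge0$, in the
finite-dimensional space $(\frg M)/M$. Thus $k=1$.

Taking $\mu=1$ gives $M(s+1)=\theta(s+c)M(s)$, with $\theta>0$ and $c$ real. Since
$M$ is positive at real points of $\Omega$, it follows that $\Omega\ne\bbc$ and
$c\ge0$. In particular $\alpha>0$. The logarithm of $M(s)/(\theta^s\Gamma(s+c))$ is
periodic on $(0,\infty)$. It is convex, because $\log M$ is convex and
$(\log\Gamma)''\to0$ at infinity. So it is constant, and
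$$M(s)=C\theta^s\Gamma(s+c),\qquad
w(s)=C'\theta^{(1-a)s}\frac{\Gamma(s+c)}{\Gamma(as+\alpha+c)}\,.$$
Since $w(0+)=1$, $c>0$, and this is \eqref{gammaW} with $\lambda=1$.

It remains to identify $V$. For any $\mu\in\Lambda$, the polynomial $M(s+\mu)/M(s)$
is asymptotic to $(\theta s)^\mu$ as $s\to+\infty$. So $\mu$ is a positive integer
and equals its degree, which was shown to be $1$. Also $xe^x\notin L$, because
$M'(s+1)/M(s)\sim\theta s\log s$ is not a polynomial. Hence $L$ is spanned by $1$ and
$e^x$, and $g(x)$ is proportional to $\exp(\alpha x-\beta e^x)$, with $\beta>0$ by
integrability. That is, $e^{-V}$ is gamma$(\alpha,\beta)$.
\end{proof}

When $a=1$ there is no stationary limit, and the behavior of $w$ at infinity is used
instead.

\begin{lem}\label{walk}
If $a=1$, then $\alpha\ne0$ and the model is a gamma model.
\end{lem}

\begin{proof}
Only the following consequence of \eqref{star} is needed:
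\begin{equation}\label{graded}
\hbox{for each $\mu$, the space $\{f:fS^\mu\in\frg\}$ has dimension at most $r$.}
\end{equation}

{\bf Step 1.} {\it The behavior of $w$ at infinity.}
Put $\rho(s)=w(s+1)/w(s)$. On $(0,\infty)$ it increases strictly to the essential
supremum of $e^W$. Now $w_iSw_i^{-1}=R_iS$, where
$R_i(s)=\prod_{l<i}\rho(s+l\alpha)^{-1}$. By \eqref{graded}, there are constants $c_i$,
not all zero, such that
\begin{equation}\label{linrec}
\sum_{i=0}^rc_iR_i\equiv0.
\end{equation}
If $\alpha=0$, this makes $\rho$ constant, which is false. So $\alpha>0$. If
$\rho(s)\to\infty$, then $R_{i+1}/R_i\to0$, which contradicts \eqref{linrec}. So $W$ is
bounded above. Adding a constant to $W$ does not change $\frg$, since $L$ is closed
under translation. Thus it may be assumed that the essential supremum of $W$ is $0$.
Then $\rho\uparrow1$ and $\kappa'\uparrow0$, and $w(s)\to0$ since $W$ has no atom at
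$0$.

Put $\sigma_j=R_j(1)$. Since $R_{i+j}(s)=R_j(s)R_i(s+j\alpha)$, \eqref{linrec} gives
$\sum_ic_i\sigma_{i+j}=0$ for all $j$. So $\sigma_j$ is eventually a linear combination
of sequences $j^kz^j$. Since $\sigma_{j+1}/\sigma_j\to1$, the largest $|z|$ that occurs
is $1$. Hence $\sigma_j=j^k(A_j+o(1))$ for some integer $k\ge0$ and some nonzero
trigonometric polynomial $A_j$. The same limit gives $A_{j+1}-A_j\to0$, so $A_j$ is
constant, and
\begin{equation}\label{sigmaj}
\sigma_j\sim Cj^k.
\end{equation}
Because $\log\rho$ is monotone and tends to $0$, comparing the sum
$-\log\sigma_j=\sum_{l<j}\log\rho(1+l\alpha)$ with an integral gives
$$-\alpha\log\sigma_j=\int_1^{1+j\alpha}\bigl(\kappa(s+1)-\kappa(s)\bigr)ds+C_1+o(1)
=\kappa(1+j\alpha)+C_2+o(1).$$
Therefore $w(s)\sim C_3s^{-k\alpha}$ as $s\to+\infty$, and $k\ge1$ since $w\to0$.

Write $f\approx s^{-m}$ if $s^mf(s)$ tends to a nonzero finite limit as $s\to\infty$,
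uniformly in each sector $|\arg s|\le\vartheta<\pi/2$. As $N\to\infty$, the functions
$N^{k\alpha}w(Nz)$ are locally bounded in $\re z>0$ and converge for $z>0$. So
$w\approx s^{-k\alpha}$ by Vitali's theorem.

\smallskip
{\bf Step 2.} {\it A restriction on $\frg$.}
If $f$ is meromorphic and $f\approx s^{-m}$, Cauchy's estimate gives, in each sector,
$$\frac{f'(s)}{f(s)}=-\frac{m+o(1)}s\,,\qquad
\frac{f(s+\mu)}{f(s)}=1-\frac{m\mu+o(1)}s\,.$$
In this case say that $fS^\mu$ has {\it type} $(\mu,m)$. If $f_1S^{\mu_1}$ and
$f_2S^{\mu_2}$ have types $(\mu_1,m_1)$ and $(\mu_2,m_2)$, their commutator is
\begin{equation}\label{symbol}
\frac{m_1\mu_2-m_2\mu_1+o(1)}s\,f_1f_2\,S^{\mu_1+\mu_2}.
\end{equation}
It has type $(\mu_1+\mu_2,m_1+m_2+1)$ whenever $m_1\mu_2\ne m_2\mu_1$. For each
$\mu\in\Lambda$, $\frg$ contains $S^\mu$, of type $(\mu,0)$, and
$J_\mu=wS^\mu w^{-1}-S^\mu$, of type $(\mu,1)$.

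It will now be shown that
\begin{equation}\label{claim}
\begin{gathered}
\hbox{if $\mu\in\Lambda$, and $\frg$ has an element of type $(\mu',m)$ with $m\ge1$,}\\
\hbox{then $\mu'/\mu\in\{m,m+1,m+2,\dots\}$.}
\end{gathered}
\end{equation}
Suppose not. By \eqref{symbol}, taking $j$ commutators with $J_\mu$ gives an element of
type $(\mu'+j\mu,m+2j)$, since the condition needed after $i$ steps is
$\mu'\ne(m+i)\mu$. A further $r-j$ commutators with $S^\mu$ give type
$(\mu'+r\mu,m+r+j)$. For $j=0,\dots,r$ these operators have the same shift and
different rates of decay. This contradicts \eqref{graded}, and proves \eqref{claim}.

\smallskip
{\bf Step 3.} {\it The law of $V$.}
By \eqref{claim} applied to $J_{\mu'}$, the ratio of any two elements of $\Lambda$ is a
positive integer. Hence $\Lambda=\{1\}$. Write $J_1=J=fS$, where $f=1/\rho-1$.

Suppose $xe^x\in L$. Then $\frg$ contains
$$E=w\,\partial S\,w^{-1}-\partial S=\partial J-\kappa'(1+f)S.$$
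Now $[\partial J,J]=f'(s)f(s+1)S^2$ has type $(2,3)$. Both $\kappa'(1+f)S$ and $J$
have type $(1,1)$, so by \eqref{symbol} their commutator is $o(s^{-3})S^2$. Thus
$[E,J]$ has type $(2,3)$, contrary to \eqref{claim}. So $L$ is spanned by $1$ and
$e^x$, and $e^{-V}$ is gamma$(\alpha,\beta)$ for some $\beta>0$.

\smallskip
{\bf Step 4.} {\it The law of $W$.}
In each sector $(\log\rho)'=O(|s|^{-2})$. So
$$\sigma(s)=\prod_{l=0}^\infty\frac{\rho(s+l\alpha)}{\rho(1+l\alpha)}$$
defines a meromorphic function in $\re s>0$. Far out in each sector it is analytic and
satisfies $\sigma'/\sigma=O(1/|s|)$, so it grows at most polynomially there. Moreover
$R_i(s)=\sigma(s+i\alpha)/\sigma(s)$, and \eqref{linrec} becomes
$$\sum_ic_i\,\sigma(s+i\alpha)=0.$$
Any $s\in\bbc$ can be moved far into the sector $|\arg s|<\pi/4$ by $O(1+|s|)$ steps of
length $\alpha$. Hence this recurrence extends $\sigma$ to an entire function of
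exponential type.

Such a function is an exponential polynomial. Indeed, the recurrence says that its
Borel transform becomes entire when multiplied by $\sum_jc_je^{j\alpha\zeta}$, and so
the Borel transform is rational. Polynomial growth on every ray $|\arg s|<\pi/2$ forces
the exponents of $\sigma$ to be real and nonpositive. By \eqref{sigmaj}, its polynomial
part has degree $k\ge1$.

The algebra $\frg$ contains $vS$, where
$$v=R_2-2R_1+R_0=\frac{\sigma(s+2\alpha)-2\sigma(s+\alpha)+\sigma(s)}{\sigma(s)}\,.$$
If $k\ge2$, then $vS$ has type $(1,2)$, contrary to \eqref{claim}. So $k=1$.

Suppose $\sigma$ has a negative exponent, and let $-h$ be the largest. Then
$e^{hs}v\approx s^{-m}$ for some integer $m$. For any coefficient of this form,
$v(s+1)/v(s)\to e^{-h}\ne1$. So a commutator with $S$ preserves $m$, and a commutator
with $J$ increases it by $1$. Taking $j$ commutators with $J$ and $r-j$ with $S$, for
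$j=0,\dots,r$, again contradicts \eqref{graded}.

Therefore $\sigma$ is a multiple of $s+c$ for some $c$, and
$$\frac{w(s+1)}{w(s)}=\frac{\sigma(s)}{\sigma(s+\alpha)}=\frac{s+c}{s+c+\alpha}\,.$$
Here $c>0$, because $0<w(1)<1$. So the bounded variable $e^W$ has the moments, and
hence the law, of a beta variable with parameters $c$ and $\alpha$. Restoring the
constant subtracted from $W$ gives \eqref{gammaW}.
\end{proof}

\begin{lem}\label{explosive}
The case $a>1$ does not occur.
\end{lem}

\begin{proof}
First note that $\int^\infty s\kappa''(s)ds=\infty$. Otherwise $\kappa'$ would have a
finite limit $b$, and $\kappa(s)-bs$ would have a finite limit too, so that $W$ would
have an atom at $b$.

Let $N_j=\log M_j$, and let $\zeta>\max\{0,\alpha/(1-a)\}$. Then $\varphi^l(\zeta)$
increases to infinity and is $O(a^l)$. By \eqref{rec} and the convexity of $N_0$,
\begin{align}
N_j'(\varphi(\zeta))-N_j'(\zeta)
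&\ge\sum_{l<j}a^l\bigl(\kappa'(\varphi^{l+1}(\zeta))-\kappa'(\varphi^l(\zeta))\bigr)
\label{spread}\\
&\ge C_\zeta\int_\zeta^{\varphi^j(\zeta)}s\kappa''(s)ds\longrightarrow\infty
\qquad\hbox{as }j\to\infty,\nonumber
\end{align}
where $C_\zeta>0$.

By \eqref{star}, applied to \eqref{gens} with $\ell=e^x$, the functions
$$f_i(s)=\frac{M_{n-i}(\varphi^i(s)+1)}{M_{n-i}(\varphi^i(s))}\,,\qquad i=0,\dots,r,$$
are dependent for all large $n$. By \eqref{rec},
$$\log\frac{f_i(s)}{f_{i+1}(s)}=\kappa(\varphi^i(s)+1)-\kappa(\varphi^i(s))
+\int_1^aN'_{n-i-1}(\varphi^{i+1}(s)+v)\,dv.$$
Fix $z_0>\max\{0,\alpha/(1-a)\}$, and put $z_{l+1}=\varphi(z_l+1)$. By convexity, as $s$
goes from $z_l$ to $z_{l+1}$ the last expression increases by at least
$$(a-1)\bigl(N'_{n-i-1}(\varphi(\zeta))-N'_{n-i-1}(\zeta)\bigr),\qquad
\hbox{where }\ \zeta=\varphi^{i+1}(z_l+1).$$
By \eqref{spread} this tends to infinity with $n$. Consequently, whenever $i<i'$ and
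$l<l'$,
$$\frac{f_i(z_{l'})f_{i'}(z_l)}{f_i(z_l)f_{i'}(z_{l'})}\longrightarrow\infty.$$
So in the expansion of $\det(f_i(z_l))_{0\le i,l\le r}$, the term of the order-reversing
permutation eventually exceeds all the others together. The determinant is then nonzero,
a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}.}
As noted at the start of Section~4, it may be assumed that $\{r_t\}$ is bounded. If
$x\in L$, the model is normal by Theorem~\ref{normal}. If $x\notin L$ and $a>0$, it is a
gamma model by Lemmas~\ref{stationary}--\ref{explosive}; undoing the changes of sign and
scale introduces the parameter $\lambda$.

It remains to exclude the case where $x\notin L$ and $a<0$. Here $\Omega=\bbc$. Take two
steps at a time, that is, replace $a,\alpha,w,M_n$ by
$$a^2,\qquad(1+a)\alpha,\qquad w_2,\qquad M_{2n},$$
and keep only the generators \eqref{gens} with $i$ even. Then \eqref{rec} and
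\eqref{star} still hold, and $w_2$ is the transform of a nonzero positive nonatomic
measure.

If $a^2<1$, the proof of Lemma~\ref{stationary} yields a polynomial of degree $1$ that is
positive on all of $\bbr$. If $a^2=1$, the new value of $\alpha$ is $0$, which was excluded
immediately after \eqref{linrec}. If $a^2>1$, the proof of Lemma~\ref{explosive} applies.
With $\Omega=\bbc$, none of these three arguments uses the sign of $\alpha$ or the
normalization $w(0)=1$. So each case gives a contradiction.\hfill$\Box$

\section{Closure under Conflation and Drift}

Theorem~\ref{main} can be restated as a closure property, in the spirit of
\cite[Section~7]{H}. Call a nonempty set $\mathcal F$ of distributions a {\it
finite-parameter family} if there is an injective map from $\mathcal F$ into some $\bbr^m$
that is continuous in total variation.

\begin{coro}
For a regular model, there is a finite-parameter family $\mathcal F$ such that
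$\&(KQ,G_y)\in\mathcal F$ for all $Q\in\mathcal F$ and all $y\in\bbr$ if and only if the
model is normal or gamma.
\end{coro}

\begin{proof}
Given $\mathcal F$, take $P=KQ$ with $Q\in\mathcal F$. Then $Q_t(y)$ lies in $\mathcal F$
and is continuous in $y$, so $d_t\le m$, and Theorem~\ref{main} applies. The converse
follows from Examples~\ref{exnormal} and~\ref{exgamma}.
\end{proof}

The next example shows that closure under conflation alone is a much weaker property.

\begin{exam}
Let $g(x)$ be proportional to $e^{-x^4}$. If the quantity does not move, the conflation of
any number of reports is determined by their number and by $\sum y_i$, $\sum y_i^2$ and
$\sum y_i^3$. But for $a=1$ and normal increments of any positive variance, however small,
$d_t\to\infty$. Likewise $d_t\to\infty$ if the measurement errors are normal and the
increments are uniform, exponential or Laplace. In all of these models the observation
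densities form an exponential family.
\end{exam}

\begin{exam}
If $V$ is Cauchy, Student or logistic, then $\log g$ does not extend to an entire function.
By Corollary~\ref{nocompress}, in every regular model with such errors, an exact continuous
record of $t$ measurements needs at least $t-1$ numbers.
\end{exam}

Some hypotheses on the drift are necessary in Theorem~\ref{main}. If $a=0$, then $Q_t$
depends only on $y_t$, whatever the noise. If $a=1$ and $W=0$, then every $g$ whose logarithm
is an exponential polynomial gives a finite-dimensional filter. The theorem does not address
error densities that have zeros or are not smooth, other increments that fail
Definition~\ref{regular}(ii), or vector-valued quantities. In the vector case, products of
normal and gamma models give examples, and it would be interesting to know the complete list.

\end{document}
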